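\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Freezing limits and action-angle duality]{Freezing limits in Heckman--Opdam theory and action-angle duality for reduced root systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R$ be an irreducible reduced crystallographic root system of rank $N$ with a strictly positive multiplicity $k$. We use the limit $\kappa\to\infty$ of the Cherednik operators with multiplicity $\kappa k$ to construct global action-angle variables for the classical hyperbolic and trigonometric Sutherland systems of type $R$. In these variables the positions are given by the rational Macdonald--Ruijsenaars Hamiltonians. This extends Ruijsenaars' duality from the classical series to $E_6,E_7,E_8,F_4,G_2$, with one proof for all types. In particular, the hyperbolic scattering factorizes over the positive roots, and the trigonometric phase space is symplectomorphic to $\C^N$. We also determine the freezing limit of the Heckman--Opdam functions for real arguments. This leads to a weak law with a limit in closed form, and to a central limit theorem, for Heckman--Opdam processes with regular drift. Finally, we recover the trigonometric action-angle map from Heckman--Opdam polynomials whose degrees grow in a regular direction.
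\end{abstract}

\maketitle

\section{Introduction}

Freezing limits describe Bessel processes and related particle systems when the multiplicities, which act as inverse temperatures, tend to infinity; see e.g.~\cite{AKM,AV,V1}. For Bessel processes with drift, Richter and Voit \cite{RiV} derive such limits from the asymptotics of $J_k(x,\kappa y)^{1/\kappa}$, where $J_k$ is the Bessel function. They treat the root system $B_N$ when only the multiplicity of the short roots grows, and the limiting motion turns out to be elementary. When all multiplicities grow, they meet complicated algebraic equations already for $B_2$. We here study the latter regime in the theory of Heckman and Opdam, of which the Bessel functions are a degeneration. The limits are governed by the action-angle map of a classical integrable system, and our main result is the construction of this map for all reduced root systems.

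Throughout, $R$ is an irreducible reduced crystallographic root system spanning $\R^N$, and $k$ is a multiplicity with $k_\alpha>0$ for all $\alpha\in R$. We fix positive roots $R_+$ with simple roots $\alpha_j$, fundamental weights $\varpi_j$, highest short root $\beta$, and open Weyl chamber $C$. Let $W$ be the Weyl group with longest element $w_0$, and let $P,Q,Q^\vee$ be the weight, root and coroot lattices. We put
$$\alpha^\vee:=2\alpha/\|\alpha\|^2,\qquad \nu_\alpha:=\ip{\nu}{\alpha^\vee}\quad(\nu\in\C^N),\qquad \rho:=\frac12\sum_{\alpha\in R_+}k_\alpha\alpha,$$
where the scalar product is extended bilinearly, and we call $\nu$ regular if all $\nu_\alpha\ne0$. The algebra $\C[P]^W$ is spanned by the functions $m_\mu(x):=\sum_{\gamma\in W\mu}e^{\ip\gamma x}$ with dominant $\mu\in P$.

Let $F^k_\Lambda$ be the Heckman--Opdam hypergeometric function with spectral parameter $\Lambda\in\C^N$ and $F^k_\Lambda(0)=1$; see \cite{HS,O1,O2}. For $f\in\C[P]^W$ it satisfies a difference equation
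\begin{equation}\label{pieri}
f\cdot F^k_\Lambda=\sum_{\mu\in P}c_{f,\mu}(\Lambda,k)\,F^k_{\Lambda+\mu}
\end{equation}
with finitely many rational coefficients \cite{Che,DE}. We freeze these equations as follows.

\begin{definition}\label{def-E}
For regular $\nu\in\C^N$ let $c_{f,\mu}(\nu):=\lim_{\kappa\to\infty}c_{f,\mu}(\kappa\nu,\kappa k)$. The functions
$$\E_f(\nu,z):=\sum_{\mu\in P}c_{f,\mu}(\nu)\,e^{\ip\mu z}\qquad(f\in\C[P]^W,\ z\in\C^N)$$
are the classical rational Macdonald--Ruijsenaars Hamiltonians of type $R$.
\end{definition}

In Section 2 we check that these limits exist, and we write $\E_f$ as the trace of an explicit matrix. If $\mu$ is minuscule or $\mu=\beta$, then
\begin{equation}\label{explicit}
\E_{m_\mu}(\nu,z)=\sum_{\gamma\in W\mu}\Bigl(V_\gamma(\nu)\bigl(e^{\ip\gamma z}-1\bigr)+1\Bigr)
\quad\text{with}\quad
V_\gamma(\nu):=\prod_{\alpha\in R:\ \gamma_\alpha>0}\Bigl(1+\frac{k_\alpha}{\nu_\alpha}\Bigr)^{\gamma_\alpha}.
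\end{equation}
We also need the gradient field
$$\sigma(\nu):=\frac12\sum_{\alpha\in R_+}\alpha^\vee\ln\frac{\nu_\alpha-k_\alpha}{\nu_\alpha+k_\alpha}
\qquad(\nu_\alpha\notin[-k_\alpha,k_\alpha],\ \text{principal branch}).$$

The hyperbolic Sutherland system of type $R$ (see \cite{OP}) has the phase space $C\times\R^N$ with the symplectic form $dp\wedge dq=\sum_j dp_j\wedge dq_j$, and the Hamiltonian
$$H^{hyp}(q,p):=\frac12\|p\|^2+\sum_{\alpha\in R_+}\frac{k_\alpha^2\|\alpha\|^2}{8\sinh^2(\ip\alpha q/2)}.$$
In the trigonometric Hamiltonian $H^{trig}$, $\sinh$ is replaced by $\sin$, and $q$ lies in the alcove $A:=\{q:\,0<\ip\alpha q<2\pi\text{ for all }\alpha\in R_+\}$. The next two theorems are our main results.

\begin{theorem}\label{thm-hyp}
There is a real analytic diffeomorphism $(q,p)\mapsto(\lambda,\theta)$ of $C\times\R^N$ onto itself with $dp\wedge dq=d\lambda\wedge d\theta$, $H^{hyp}=\|\lambda\|^2/2$, and
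\begin{equation}\label{dual-hyp}
f(q)=\E_f\bigl(i\lambda,\theta+\sigma(i\lambda)\bigr)\qquad(f\in\C[P]^W).
\end{equation}
The trajectory with initial data $(\lambda,\theta)$ satisfies
\begin{equation}\label{scattering}
\begin{aligned}
q(t)&=t\lambda+\theta+\Theta(\lambda)+o(1)&&(t\to\infty),\\
w_0q(t)&=t\lambda+\theta-\Theta(\lambda)+o(1)&&(t\to-\infty),
\end{aligned}
\end{equation}
where $\Theta(\lambda):=\frac12\sum_{\alpha\in R_+}\alpha^\vee\ln(1+k_\alpha^2/\lambda_\alpha^2)$.
\end{theorem}

\begin{theorem}\label{thm-trig}
There is a real analytic diffeomorphism $\zeta:A\times\R^N\to\C^N$ with $dp\wedge dq=\sum_j d\,\mathrm{Re}\,\zeta_j\wedge d\,\mathrm{Im}\,\zeta_j$ and
$$H^{trig}=\frac12\|\lambda\|^2\qquad\text{for}\qquad\lambda:=\rho+\frac12\sum_{j=1}^N|\zeta_j|^2\varpi_j .$$
If all $\zeta_j\ne0$ and $\theta:=\sum_j\arg(\zeta_j)\,\alpha_j^\vee\in T:=\R^N/2\pi Q^\vee$, then
\begin{equation}\label{dual-trig}
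f(iq)=\E_f\bigl(\lambda,i\theta+\sigma(\lambda)\bigr)\qquad(f\in\C[P]^W).
\end{equation}
\end{theorem}

In both cases the Sutherland flow is $\theta\mapsto\theta+t\lambda$, so that \eqref{dual-hyp} and \eqref{dual-trig} solve the equations of motion by finite sums of exponentials. Read backwards, these formulas say that the positions $q$ are action variables of the Macdonald--Ruijsenaars system. This is the action-angle duality. By \eqref{scattering}, the scattering shift is a sum of rank one shifts. Theorem \ref{thm-trig} also shows that the equilibrium of $H^{trig}$ has the energy $\|\rho\|^2/2$ and the frequencies $\ip\rho{\varpi_j}$; cf.~\cite{CS}.

For $A_N$, both theorems are due to Ruijsenaars \cite{R1,R2}. For the family $BC_N$, the hyperbolic duality and scattering were obtained by Pusztai \cite{P1,P2}, and the trigonometric duality by Feh\'er and G\"orbe \cite{FG}. These papers rely on matrix models or on Hamiltonian reduction for classical groups, and we know of no corresponding results for the exceptional root systems. Solutions of the equations of motion by diagonalization are discussed beyond the classical series in \cite{ST}. The idea that complex Calogero--Moser phase spaces parametrize modules over Cherednik algebras at $\hbar=0$, which explains duality on the algebraic level, goes back to \cite{EG,Ob}. Our Lemma \ref{lem-lax} is a form of Chalykh's construction of Lax pairs \cite{Cha}. What we add are explicit canonical coordinates and their global analysis on the two real phase spaces.

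We now turn to the analogue of the problem in \cite{RiV}. For $x,\lambda\in\R^N$ we define a matrix $M(x,\lambda)$ on $\R^W$ by
$$(M(x,\lambda)v)(w):=\ip{\lambda+\rho}{wx}\,v(w)+\sum_{\alpha\in R_+}\frac{k_\alpha\ip\alpha{wx}}{1-e^{-\ip\alpha{wx}}}\bigl(v(s_\alpha w)-v(w)\bigr),$$
where $s_\alpha$ is the reflection in $\alpha$. This matrix is irreducible with nonnegative off-diagonal entries. Let $r(x,\lambda)$ be its Perron eigenvalue. Then $r$ is real analytic with $r(0,\lambda)=0$, and we put
$$\Phi(x,\lambda):=\int_0^1r(tx,\lambda)\,\frac{dt}t.$$

\begin{theorem}\label{thm-F}
There is a real analytic function $B>0$ such that for $\kappa\to\infty$, locally uniformly in $x,\lambda\in\R^N$,
\begin{equation}\label{F-limit}
F^{\kappa k}_{\kappa\lambda}(x)=B(x,\lambda)\,e^{\kappa\Phi(x,\lambda)}\bigl(1+O(\kappa^{-1})\bigr),\qquad
\frac{\nabla_xF^{\kappa k}_{\kappa\lambda}(x)}{\kappa F^{\kappa k}_{\kappa\lambda}(x)}=\nabla_x\Phi(x,\lambda)+O(\kappa^{-1}).
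\end{equation}
Moreover, for regular $\lambda$,
\begin{equation}\label{dual-HJ}
f(x)=\E_f\bigl(\lambda,\nabla_\lambda\Phi(x,\lambda)\bigr)\qquad(f\in\C[P]^W).
\end{equation}
\end{theorem}

Thus $\nabla_\lambda\Phi$ plays the role of the angle variable. It linearizes the frozen motion of the following processes. The radial Heckman--Opdam process \cite{S1} is the diffusion on $\overline C$ with generator $L_k/2$, where
$$L_k:=\Delta+\sum_{\alpha\in R_+}k_\alpha\coth(\ip\alpha x/2)\,\partial_\alpha,\qquad L_kF^k_\Lambda=(\|\Lambda\|^2-\|\rho\|^2)F^k_\Lambda\quad(\Lambda\in\R^N).$$
For real $\Lambda$ we have $F^k_\Lambda>0$ by \cite{S2}. In analogy with \cite{RiV,V2}, the process with drift $\Lambda$ is the Doob transform with generator $L_k/2+\ip{\nabla\ln F^k_\Lambda}{\nabla}$. For $\Lambda=\rho$ this is the original process.

\begin{theorem}\label{thm-X}
Let $x\in\overline C$, $\lambda\in C$, and $t>0$. Let $X^\kappa$ be the position at time $t/\kappa$ of the process with multiplicity $\kappa k$, drift $\kappa\lambda$, and start in $x$. Then for $\kappa\to\infty$, $X^\kappa$ tends in probability to the unique $y_t\in C$ with
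\begin{equation}\label{yt}
f(y_t)=\E_f\bigl(\lambda,\nabla_\lambda\Phi(x,\lambda)+t\lambda\bigr)\qquad(f\in\C[P]^W).
\end{equation}
The Jacobi matrix $K$ of $y\mapsto\nabla_\lambda\Phi(y,\lambda)$ at $y_t$ is invertible, and $\sqrt\kappa\,K(X^\kappa-y_t)$ tends in distribution to the centered normal distribution with covariance matrix
$$tI+\nabla^2_\lambda\Phi(x,\lambda)-\nabla^2_\lambda\Phi(y_t,\lambda).$$
\end{theorem}

For $x=0$, the right-hand side of \eqref{yt} is simply $\E_f(\lambda,t\lambda)$. As all multiplicities grow here, the regime of \cite{RiV} with one fixed multiplicity is not covered. In rank one the two settings can be compared:

\begin{example}
Let $N=1$ and $R=\{\pm2\}$. Then \eqref{dual-hyp} reads $\cosh q=\sqrt{1+k^2/\lambda^2}\,\cosh\theta$. For $x>0$ we have $\partial_x\Phi=\sqrt{\lambda^2+k^2/\sinh^2x}-k\coth x$, and \eqref{yt} becomes
$$\cosh y_t=\cosh x\,\cosh(\lambda t)+\sqrt{\sinh^2x+k^2/\lambda^2}\;\sinh(\lambda t).$$
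Take $k=1$, replace $(x,y_t,t,\lambda)$ by $(\epsilon x,\epsilon y_t,\epsilon^2t,\lambda/\epsilon)$, and let $\epsilon\to0$. This gives $y_t^2=x^2+\lambda^2t^2+2t\sqrt{x^2\lambda^2+1}$, which is the limit in \cite{RiV}.
\end{example}

Section 2 contains the algebraic part of the proofs. The four theorems are then proved in Sections 3--6. In Section 7 we show that the map in Theorem \ref{thm-trig} is a freezing limit of the Heckman--Opdam polynomials.

\section{A freezing limit for the Cherednik operators}

We first recall some facts from \cite[Sections 2--4]{O2}. The extended affine Weyl group $W^e=P\rtimes W$ acts on spectral parameters by $t_\mu u(\Lambda)=u\Lambda+\mu$, and on functions by $(t_\mu u f)(x)=e^{\ip\mu x}f(u^{-1}x)$. We identify $\sum f_\mu e^{\ip\mu x}$ with $\sum f_\mu t_\mu$. The group $W^e$ is generated by the simple reflections $s_1,\dots,s_N$, by $s_0:=t_\beta s_\beta$, and by the group $\Omega$ of elements of length zero. Put
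$$\alpha_0:=-\beta,\qquad k_i:=k_{\alpha_i},\qquad a_i(\Lambda):=\ip\Lambda{\alpha_i^\vee}+\delta_{i0}\qquad(i=0,\dots,N).$$
The Cherednik operators
$$D_\xi(k):=\partial_\xi+\sum_{\alpha\in R_+}\frac{k_\alpha\ip\alpha\xi}{1-e^{-\ip\alpha x}}(1-s_\alpha)-\ip\rho\xi\qquad(\xi\in\R^N)$$
commute, so that $h(D)$ is defined for polynomials $h$ on $\R^N$. With $a_i=a_i(D)$, $\phi_i:=s_ia_i+k_i$, and $\omega\in\Omega$, we have
\begin{equation}\label{relations}
\begin{gathered}
s_ia_i+a_is_i=-2k_i,\qquad \phi_i^2=k_i^2-a_i^2,\\
h(D)\,\phi_i=\phi_i\,(h\circ s_i)(D),\qquad h(D)\,\omega=\omega\,(h\circ\omega)(D).
\end{gathered}
\end{equation}
The intertwiners $\phi_i$ satisfy the braid relations. Hence $\phi_g:=\omega\phi_{i_l}\cdots\phi_{i_1}$ does not depend on the reduced word $g=\omega s_{i_l}\cdots s_{i_1}$.

Now let $\hbar:=1/\kappa$, $U(x):=\sum_{\alpha\in R_+}k_\alpha\ln|2\sinh(\ip\alpha x/2)|$, and
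$$Y^\hbar_\xi:=\hbar\,e^{\kappa U}D_\xi(\kappa k)e^{-\kappa U}=\hbar\partial_\xi-\sum_{\alpha\in R_+}\frac{k_\alpha\ip\alpha\xi}{1-e^{-\ip\alpha x}}\,s_\alpha .$$
The relations above hold for $Y^\hbar$ in place of $D$, provided that $t_\mu$ shifts the spectral parameter by $\hbar\mu$ and $\delta_{i0}$ is replaced by $\hbar\delta_{i0}$.

We regard $\hbar$ as an indeterminate. Let $\mathcal A$ be the algebra of all $b=\sum_{u\in W}b_u(x,\hbar\partial,\hbar)\,u$, where the $b_u$ are polynomials in $\hbar\partial$ and $\hbar$ over the ring generated by the functions $e^{\ip\mu x}$ and $(1-e^{\ip\alpha x})^{-1}$. For $(x,\eta)\in\C^{2N}$ with $e^{\ip\alpha x}\ne1$ for all $\alpha$, the \emph{symbol} of $b$ is the matrix on $\C^W$ given by
$$(bv)(w):=\sum_{u\in W}b_u(wx,w\eta,0)\,v(u^{-1}w).$$
The symbol map is a homomorphism with kernel $\hbar\mathcal A$. From now on, $Y_\xi,a_i,\phi_g$, and $g\in W^e$ stand for their symbols. Thus $(t_\mu uv)(w)=e^{\ip\mu{wx}}v(u^{-1}w)$ and
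\begin{equation}\label{Y}
(Y_\xi v)(w)=\ip\xi{w\eta}\,v(w)-\sum_{\alpha\in R_+}\frac{k_\alpha\ip\alpha\xi}{1-e^{-\ip\alpha{wx}}}\,v(s_\alpha w).
\end{equation}
These matrices satisfy \eqref{relations}, where $W^e$ now acts on spectral parameters through $W$. We use the Poisson bracket $\{H,H'\}:=\ip{\nabla_\eta H}{\nabla_xH'}-\ip{\nabla_xH}{\nabla_\eta H'}$.

\begin{lemma}\label{lem-lax}
Let $h$ be a $W$-invariant polynomial. Then $h(Y)$ is a scalar $H_h(x,\eta)$, and
$$\{H_h,\tr b\}=\tr\bigl(\hbar^{-1}[h(Y^\hbar),b]\bigr)\qquad(b\in\mathcal A),$$
where $\tr$ is the trace of the symbol. In particular, the $H_h$ Poisson commute.
\end{lemma}

\begin{proof}
By \eqref{relations}, $h(Y)$ commutes with $\Omega$ and with all $\phi_i$ and $a_i$. As $a_i$ is invertible for a dense set of $(x,\eta)$, it commutes with $W^e$. For real regular $x$, the $t_\mu$ generate all diagonal matrices, and $W$ permutes the coordinates transitively. Hence $h(Y)$ is scalar for these $x$, and thus for all $x$. Moreover, $H_h(wx,w\eta)=H_h(x,\eta)$.

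Therefore $h(Y^\hbar)=\widehat H+\hbar b'$ with some $b'\in\mathcal A$ and a $W$-invariant differential operator $\widehat H\in\mathcal A$ with symbol $H_h$. The symbol of $[b',b]$ has trace zero. The symbol of $\hbar^{-1}[\widehat H,b]$ has the coefficients $\{H_h,b_u\}$. Its trace is $\sum_w\{H_h,b_1\}(wx,w\eta)=\{H_h,\tr b\}$. For the last statement, take for $b$ an invariant polynomial in $Y^\hbar$.
\end{proof}

For $h=\ip\cdot\cdot$, the diagonal entries of $h(Y)$ show that
\begin{equation}\label{energy}
H_h(q,ip)=-2H^{hyp}(q,p)\qquad\text{and}\qquad H_h(iq,p)=2H^{trig}(q,p).
\end{equation}
So the $H_h$ are commuting integrals of the Sutherland systems.

By Lemma \ref{lem-lax}, all joint eigenvalues of the $Y_\xi$ lie in one orbit $W\nu$, which is determined by $h(\nu)=H_h(x,\eta)$ for all invariant $h$. We call $\nu$ and $(x,\eta)$ \emph{generic} if $\nu_\alpha\notin\{0,\pm k_\alpha\}$ for all $\alpha\in R$.

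\begin{lemma}\label{lem-basis}
Let $(x,\eta)$ be generic, and choose $\nu$ as above. Then there are $z\in\C^N/2\pi iQ^\vee$ and a basis $(v_w)_{w\in W}$ with $Y_\xi v_w=\ip\xi{w\nu}v_w$ and
\begin{equation}\label{normal}
\omega v_w=\tau(\omega)v_w,\qquad s_iv_w=(1+c)\,\tau(s_i)v_w-c\,v_w\quad\text{with}\quad c=\frac{k_i}{\ip{w\nu}{\alpha_i^\vee}},
\end{equation}
where $\tau(t_\mu u)v_w=e^{\ip\mu{uwz}}v_{uw}$. Locally, $\nu$ and $z$ are holomorphic in $(x,\eta)$.

Moreover, let $\psi_\mu$ arise from a reduced word for $t_\mu$ by replacing each $s_i$ by $s_i+k_ia_i^{-1}$. Then
\begin{equation}\label{psi}
\psi_\mu v_w=V_\mu(w\nu)\,e^{\ip\mu{wz}}\,v_w .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau(\omega):=\omega$ and $\tau(s_i):=\phi_i(a_i+k_i)^{-1}$. Then $\tau(s_i)^2=1$ by \eqref{relations}. For a reduced word $g=\omega s_{i_l}\cdots s_{i_1}$, the functions $a_{i_j}\circ s_{i_{j-1}}\cdots s_{i_1}$ are precisely the positive affine coroots $a=\alpha^\vee+n$ for which $a\circ g^{-1}$ is negative. The product of the $\tau$'s along the word is therefore $\phi_g\prod_a(Y_{\alpha^\vee}+k_\alpha)^{-1}$, which depends on $g$ only. Hence $\tau$ extends to a representation of $W^e$.

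By \eqref{relations}, $\tau(t_\mu u)$ maps the joint eigenspace of $w\nu$ onto that of $uw\nu$. Thus all $|W|$ points of $W\nu$ are joint eigenvalues, and they are simple. This gives the holomorphic dependence. Let $v_1$ be an eigenvector for $\nu$, define $z$ by $\tau(t_\mu)v_1=e^{\ip\mu z}v_1$, and put $v_w:=\tau(w)v_1$. Then \eqref{normal} follows from $s_i+k_ia_i^{-1}=\tau(s_i)(1+k_ia_i^{-1})$. For $g=t_\mu$, a coroot $\alpha^\vee$ is the linear part of exactly $\max(\mu_\alpha,0)$ of the functions $a$ above. This yields \eqref{psi}.
\end{proof}

The formulas \eqref{normal} make sense for all regular $\nu$ and all $z$. We fix a reduced word for each $t_\mu$, denote the corresponding product of the matrices \eqref{normal} by $\pi_{\nu,z}(t_\mu)$, and extend this linearly. Until Lemma \ref{lem-pieri}, where we recover Definition \ref{def-E}, we define $\E_f$ by
\begin{equation}\label{trace}
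\E_f(\nu,z):=|W|^{-1}\tr\pi_{\nu,z}(f)\qquad(f\in\C[P]^W).
\end{equation}
The symbol of $f$ is the scalar $f(x)$. Hence, in the situation of Lemma \ref{lem-basis},
\begin{equation}\label{duality}
\pi_{\nu,z}(f)=\E_f(\nu,z)\cdot I\qquad\text{and}\qquad f(x)=\E_f(\nu,z).
\end{equation}

\begin{lemma}\label{lem-top}
Let $\mu\in P$ be dominant. Then
$$\E_{m_\mu}(\nu,z)=\sum_{\gamma\in W\mu}V_\gamma(\nu)e^{\ip\gamma z}+\sum_\gamma c_\gamma(\nu)e^{\ip\gamma z},$$
where the second sum runs over the $\gamma\in\mu+Q$ in $\mathrm{conv}(W\mu)\setminus W\mu$, and the $c_\gamma$ are rational functions without poles at regular points.
\end{lemma}

\begin{proof}
Let $\mu'\in W\mu$. By \eqref{normal}, $\pi_{\nu,z}(t_{\mu'})$ is a sum over subwords. Each summand is some $\tau(g)$ with $g\le t_{\mu'}$ in the Bruhat order, multiplied by a diagonal matrix which depends on $\nu$ only. Only translations $g=t_\gamma$ contribute to the trace, and they contribute exponents in $W\gamma$. As in \eqref{psi}, the full word gives $\sum_wV_{w\mu}(\nu)e^{\ip{w\mu}z}$. For a proper subword, $\gamma\in(\mu+Q)\cap\mathrm{conv}(W\mu)$ by a standard property of the Bruhat order \cite[Section 2.7]{M}. Moreover $\gamma\notin W\mu$, because $t_\gamma$ is shorter than $t_\mu$.
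\end{proof}

\begin{proposition}\label{prop-canonical}
Near each generic point, $(\nu,z)$ are holomorphic coordinates with
$$\{\nu_j,\nu_l\}=0,\qquad\{\nu_j,z_l\}=\delta_{jl},\qquad\{z_j,z_l\}=0\qquad(j,l=1,\dots,N).$$
\end{proposition}

\begin{proof}
As $\nu$ is regular, it is locally a function of the $H_h=h(\nu)$. This proves the first relation.

Next, we apply Lemma \ref{lem-lax} to $b=\phi_{t_\mu}h_1(Y^\hbar)\in\mathcal A$ with an arbitrary polynomial $h_1$. As $h(Y^\hbar)\phi_{t_\mu}=\phi_{t_\mu}h(Y^\hbar+\hbar\mu)$ in $\mathcal A$, the symbol of $\hbar^{-1}[h(Y^\hbar),b]$ is $\phi_{t_\mu}(\partial_\mu h)(Y)h_1(Y)$. If $\varphi_w$ is the eigenvalue of $\phi_{t_\mu}$ on $v_w$, we obtain
$$\sum_w\{H_h,\varphi_w\}\,h_1(w\nu)=\sum_w\varphi_w\,(\partial_\mu h)(w\nu)\,h_1(w\nu).$$
Since $h_1$ is arbitrary, $\{H_h,\varphi_1\}=(\partial_\mu h)(\nu)\varphi_1$. Now $\varphi_1$ is the product of $e^{\ip\mu z}$ and a nonvanishing function of $\nu$. Hence $\{h(\nu),z\}=\nabla h(\nu)$ for all invariant $h$, which is the second relation.

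These two relations show that $(\nu,z)$ are local coordinates with $\{\nu_j,\cdot\}=\partial_{z_j}$. By the Jacobi identity, $\{z_j,z_l\}$ depends on $\nu$ only. Let $\mu,\mu'\in P$ be dominant. By \eqref{duality}, the bracket $\{\E_{m_\mu},\E_{m_{\mu'}}\}=\{m_\mu(x),m_{\mu'}(x)\}$ vanishes. It is a finite sum of exponentials in $z$, and by Lemma \ref{lem-top} the coefficient of $e^{\ip{\mu+\mu'}z}$ is
$$V_\mu V_{\mu'}\cdot\bigl(\{\ip\mu z,\ip{\mu'}z\}+\partial_{\mu'}\ln V_\mu-\partial_\mu\ln V_{\mu'}\bigr).$$
Here $\partial_{\mu'}\ln V_\mu=\sum_{\alpha\in R_+}\mu_\alpha\mu'_\alpha\bigl((\nu_\alpha+k_\alpha)^{-1}-\nu_\alpha^{-1}\bigr)$ is symmetric in $\mu,\mu'$. This gives the third relation.
\end{proof}

In particular, the pairs $(\nu,z)$ from Lemma \ref{lem-basis} fill an open set. So the first identity in \eqref{duality} holds for all regular $\nu$ and all $z$.

We now recall from \cite[Theorem 3.15]{O1} that the system $D_\xi(k)G=\ip\Lambda\xi G$ with $G(0)=1$ has a unique analytic solution $G^k_\Lambda$. It is holomorphic in $\Lambda\in\C^N$ and in $x$ on a tube around $\R^N$ which does not depend on $k$. Its $W$-mean is $F^k_\Lambda$, and $F^k_{w\Lambda}=F^k_\Lambda$ for $w\in W$.

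\begin{lemma}\label{lem-pieri}
The limits in Definition \ref{def-E} exist locally uniformly for regular $\nu$, this definition agrees with \eqref{trace}, and \eqref{explicit} holds.
\end{lemma}

\begin{proof}
By \eqref{relations} and evaluation at $0$, we have $\omega G^k_\Lambda=G^k_{\omega\Lambda}$ and
$$s_iG^k_\Lambda=(1+c)\,G^k_{s_i\Lambda}-c\,G^k_\Lambda\qquad\text{with}\quad c=k_i/a_i(\Lambda).$$
Iteration along our reduced words gives a finite sum $fG^k_\Lambda=\sum_{g\in W^e}d_g(\Lambda,k)G^k_{g\Lambda}$. Taking $W$-means, we obtain \eqref{pieri} with $c_{f,\mu}=\sum_{u\in W}d_{ut_\mu}$. These are the only possible coefficients, as the $F^k_{\Lambda+\mu}$ are linearly independent for $\Lambda$ in general position.

For fixed $g=ut_\mu$ we have $\kappa k_i/a_i(g(\kappa\nu))\to k_i/\ip{u\nu}{\alpha_i^\vee}$. So the recursion tends to \eqref{normal}, and $d_g(\kappa\nu,\kappa k)$ tends locally uniformly to a limit $d_g(\nu)$ with
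$$\sum_{u,\mu}d_{ut_\mu}(\nu)\,e^{\ip\mu z}v_u=\pi_{\nu,z}(f)v_1=\E_f(\nu,z)\,v_1 .$$
Adding the coordinates, we arrive at Definition \ref{def-E}. Finally, if $\mu$ is minuscule or $\mu=\beta$, then the second sum in Lemma \ref{lem-top} contains at most the term $\gamma=0$. This term is determined by $\E_f(\nu,0)=f(0)$, which follows from \eqref{pieri} at $x=0$.
\end{proof}

\section{Proof of Theorem \ref{thm-hyp} via scattering}

In this section $(x,\eta)=(q,ip)$ with $(q,p)\in C\times\R^N$. By conservation of energy, $p(t)$ is bounded and $q(t)$ stays away from the walls. Hence the flow of $H^{hyp}$ is complete. We first show that all these points are generic.

\begin{lemma}\label{lem-escape}
On each trajectory, $\ip\alpha{q(t)}\to\infty$ for all $\alpha\in R_+$ and $t\to\pm\infty$. The limit $\lambda:=\lim_{t\to\infty}p(t)$ exists and lies in $C$, and $H_h(q,ip)=h(i\lambda)$ for all invariant $h$.
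\end{lemma}

\begin{proof}
We have $\dot p=\sum_{\alpha\in R_+}b_\alpha\,\alpha$, where $b_\alpha$ is a positive, decreasing, exponentially decaying function of $\ip\alpha q$. As $\ip\rho p$ is bounded and $\ip\rho\alpha>0$, each $b_\alpha$ is integrable over $t\in\R$. Hence $\lambda$ exists. As $q(t)$ is Lipschitz continuous, we also get $\ip\alpha{q(t)}\to\infty$, and thus $\lambda\in\overline C$.

Assume that $R_0:=\{\alpha\in R_+:\ip\alpha\lambda=0\}$ is not empty, and let $\rho_0$ be the sum of its elements. As $R_0$ is a positive system of a root subsystem, $\ip{\rho_0}\alpha>0$ for $\alpha\in R_0$. For the other positive roots, $b_\alpha$ decays exponentially in $t$. Hence $u:=\ip{\rho_0}q$ satisfies $\ddot u\ge-c_1e^{-c_2t}$ for $t\ge0$ with some $c_1,c_2>0$, and $\dot u\to0$. This gives $\dot u\le c_1e^{-c_2t}/c_2$, which contradicts $u\to\infty$. So $\lambda\in C$.

For $t\to\infty$, the entry $(w,s_\alpha w)$ in \eqref{Y} tends to zero unless $w^{-1}\alpha\in R_+$, that is, unless $s_\alpha w$ is longer than $w$. The limits of the $Y_\xi$ are therefore simultaneously triangular with diagonal entries $\ip\xi{iw\lambda}$. As $H_h$ is conserved, the last claim follows.
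\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-hyp}]
The point $\nu=i\lambda$ is generic. We take $z$ from Lemma \ref{lem-basis} and put $\theta:=z-\sigma(i\lambda)$. Then $\lambda$ and $\theta$ are real analytic, and \eqref{dual-hyp} is \eqref{duality}. As $\sigma$ is a gradient, Proposition \ref{prop-canonical} gives $dp\wedge dq=d\lambda\wedge d\theta$. By \eqref{energy}, $H^{hyp}=\|\lambda\|^2/2$, so that $\theta(t)=\theta+t\lambda$.

We next show that $\theta$ is real. The definitions of $V_\gamma$ and $\sigma$ give
$$V_\gamma(i\lambda)\,e^{\ip\gamma{\sigma(i\lambda)}}=\prod_{\alpha\in R_+}\bigl(1+k_\alpha^2/\lambda_\alpha^2\bigr)^{|\gamma_\alpha|/2}\qquad(\gamma\in P).$$
This equals $e^{\pm\ip\gamma{\Theta(\lambda)}}$ if $\pm\gamma$ is dominant. Let $\mu\in P\cap C$. By Lemma \ref{lem-escape}, $m_\mu(q(t))\sim e^{\ip\mu{q(t)}}$ for $t\to\pm\infty$. On $\mathrm{conv}(W\mu)$, the function $\ip\cdot\lambda$ has its unique maximum at $\mu$ and its unique minimum at $w_0\mu$. Hence, by \eqref{dual-hyp} and Lemma \ref{lem-top},
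$$e^{\ip\mu{q(t)}}\sim e^{\ip\mu{t\lambda+\theta+\Theta(\lambda)}}\quad(t\to\infty),\qquad
e^{\ip\mu{q(t)}}\sim e^{\ip{w_0\mu}{t\lambda+\theta-\Theta(\lambda)}}\quad(t\to-\infty).$$
In particular, $e^{\ip\mu\theta}>0$. As $P\cap C$ generates $P$, the class $\theta$ has a unique real representative, and this representative satisfies \eqref{scattering}.

Thus $(q,p)\mapsto(\lambda,\theta)$ is a local diffeomorphism into $C\times\R^N$. It is injective, because \eqref{dual-hyp} determines $q(t)$ for all $t$, and hence also $p=\dot q(0)$.

It remains to prove surjectivity. On a level set of $\lambda$, the Hamiltonian vector field of $\lambda_j$ is a constant linear combination of those of the $H_h$. By \eqref{Y}, these are bounded on the energy surface, which is closed in $\R^{2N}$. So the flows of the $\lambda_j$ are complete. They translate $\theta$, and the image is therefore $C'\times\R^N$ with a nonempty open set $C'\subset C$. Let $\lambda^{(n)}\in C'$ tend to $\lambda\in C$, and let $(q^{(n)},p^{(n)})$ be the preimage of $(\lambda^{(n)},0)$. By \eqref{dual-hyp}, the $q^{(n)}$ are bounded. As the energies are bounded too, a subsequence converges in $C\times\R^N$. Hence $\lambda\in C'$, and $C'=C$.
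\end{proof}

\section{Proof of Theorem \ref{thm-trig} via Hermitian matrices}

We now take $(x,\eta)=(iq,p)$ with $(q,p)\in A\times\R^N$. Then the matrices \eqref{Y} are Hermitian, and $W^e$ acts by unitary matrices. Not all of these points are generic. The cone in the next lemma also appears in the unitary representation theory of graded Hecke algebras \cite{BC}.

\begin{lemma}\label{lem-cone}
There is a real analytic map $\lambda:A\times\R^N\to\rho+\overline C$ such that the joint spectrum of the $Y_\xi$ is $W\lambda$ and is simple. We have $\lambda_\alpha>k_\alpha$ for all nonsimple $\alpha\in R_+$. The generic points are those with $\lambda\in\rho+C$, and they are dense.
\end{lemma}

\begin{proof}
The nongeneric points are the zeros of $H_h$ for $h(\nu)=\prod_{\alpha\in R}\nu_\alpha(\nu_\alpha-k_\alpha)$. As a polynomial in $p$, $H_h$ has the same leading part as $h$. So the generic points are dense. By Lemma \ref{lem-basis} and continuity, the joint spectrum at any point, counted with multiplicities, is $(w\lambda)_{w\in W}$ for a unique $\lambda\in\overline C$.

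Let $v$ be a unit eigenvector for $\lambda$. The first relation in \eqref{relations} gives $\lambda_{\alpha_j}\cdot v^*s_jv=-k_j$ for $j=1,\dots,N$. As $s_j$ is unitary, $\lambda_{\alpha_j}\ge k_j=\rho_{\alpha_j}$. Hence $\lambda\in\rho+\overline C$. In particular the spectrum is simple, and $\lambda$ is analytic.

Let $\alpha\in R_+$ be nonsimple. Then $\alpha^\vee$ is a sum of at least two simple coroots. By lowering the height with simple reflections, we see that one of them is $W$-conjugate to $\alpha^\vee$. Thus $\lambda_\alpha\ge\rho_\alpha>k_\alpha$, and the description of the generic points follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-trig}]
We first consider generic points, with $\nu=\lambda$. The matrices $s_i+k_ia_i^{-1}$ are Hermitian, so that $\psi_\mu^*=\psi_{-\mu}$. By \eqref{psi},
$$|e^{\ip\mu z}|^2=V_{-\mu}(\lambda)/V_\mu(\lambda)=e^{2\ip\mu{\sigma(\lambda)}}\qquad(\mu\in P).$$
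Hence $z=i\theta+\sigma(\lambda)$ with $\theta\in T$. Now \eqref{duality} is \eqref{dual-trig}, and Proposition \ref{prop-canonical} gives $dp\wedge dq=d\lambda\wedge d\theta$. We put
$$\zeta_j:=\sqrt{2(\lambda_{\alpha_j}-k_j)}\;e^{i\ip{\varpi_j}\theta}\qquad(j=1,\dots,N).$$
Then all identities in the theorem hold at the generic points.

We claim that $\zeta_j$ extends analytically to $A\times\R^N$. By Lemma \ref{lem-cone}, the $a_i$ are invertible everywhere, and the spectral projection $\Pi$ for $\lambda$ is analytic. So $\tr(\Pi\psi_{\varpi_j})$ is analytic on $A\times\R^N$. At generic points, \eqref{psi} shows that
$$\tr(\Pi\psi_{\varpi_j})=e^{i\ip{\varpi_j}\theta}\prod_{\alpha\in R_+}\bigl(1-k_\alpha^2/\lambda_\alpha^2\bigr)^{\ip{\varpi_j}{\alpha^\vee}/2}.$$
The only simple root which contributes is $\alpha_j$, with exponent $1/2$. The factors of the nonsimple roots are positive everywhere by Lemma \ref{lem-cone}. Thus $\zeta_j$ is the product of $\tr(\Pi\psi_{\varpi_j})$ and a positive analytic function on $A\times\R^N$. This proves the claim.

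By density, the extension $\zeta:A\times\R^N\to\C^N$ is symplectic, and hence a local diffeomorphism. It is proper, because $H^{trig}$ has compact sublevel sets and is a continuous function of $\zeta$. So $\zeta$ is a covering of $\C^N$ by a connected space, and therefore a diffeomorphism.
\end{proof}

\section{Proof of Theorem \ref{thm-F} via the Perron eigenvalue}

We restrict the eigenvalue equations to rays, as is done for Dunkl kernels e.g.~in \cite{L}. For quasiclassical limits of systems of this kind see also \cite{ReV}.

\begin{proof}[Proof of Theorem \ref{thm-F}]
Let $x$ and $\lambda$ vary in compact balls around $0$. By the Perron--Frobenius theorem, $r$ is a simple eigenvalue of $M$, and all other eigenvalues have smaller real parts. Let $v$ be the right eigenvector with mean $1$, and let $u$ be the left eigenvector with $uv=1$. All this extends holomorphically to small convex complex neighborhoods of the balls. The following estimates are uniform on slightly smaller ones.

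We evaluate $M,r,u,v$ at $(tx,\lambda)$ for $t\in[0,1]$, and a prime denotes $t\,d/dt$. Then $u',v'=O(t)$. Let $g(t):=(G^{\kappa k}_{\kappa\lambda}(twx))_{w\in W}$. The eigenvalue equations at the point $twx$ with $\xi=twx$ give
$$g'=\kappa Mg,\qquad g(0)=(1,\dots,1)=v|_{t=0}.$$
As long as $c:=ug\ne0$, we write $g=c\,(v+\varepsilon)$ with $u\varepsilon=0$. Then $c(0)=1$, $\varepsilon(0)=0$, and
\begin{equation}\label{system}
c'/c=\kappa r+u'(v+\varepsilon),\qquad
\varepsilon'=\kappa M_0\varepsilon-v'-\bigl(u'(v+\varepsilon)\bigr)(v+\varepsilon),
\end{equation}
where $M_0:=M-rI-vu$ has its spectrum in the open left half plane. The matrix $S:=\int_0^\infty e^{sM_0^*}e^{sM_0}\,ds$ is positive definite and smooth in $t$, and $M_0^*S+SM_0=-I$. Hence there is a constant $c_1$ with
$$(\varepsilon^*S\varepsilon)'\le-\kappa\|\varepsilon\|^2+c_1t\|\varepsilon\|\qquad\text{as long as }\|\varepsilon\|\le1 .$$
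So $\varepsilon^*S\varepsilon$ decreases whenever $c_1t/\kappa<\|\varepsilon\|\le1$. As $\varepsilon(0)=0$, this implies $\varepsilon=O(t/\kappa)$ for large $\kappa$. By \eqref{system}, $c$ then cannot vanish on $[0,1]$, and
$$c(1)=B\,e^{\kappa\Phi}\bigl(1+O(\kappa^{-1})\bigr)\qquad\text{with}\quad B:=\exp\Bigl(\int_0^1u'v\,\frac{dt}t\Bigr).$$
As $F^{\kappa k}_{\kappa\lambda}(x)$ is the mean of $g(1)$, the first formula in \eqref{F-limit} holds on complex neighborhoods. Cauchy's estimates give the second one. The first formula also shows that
\begin{equation}\label{ratio}
F^{\kappa k}_{\kappa\lambda+\mu}(x)/F^{\kappa k}_{\kappa\lambda}(x)\to e^{\ip\mu{\nabla_\lambda\Phi(x,\lambda)}}\qquad(\mu\in P)
\end{equation}
locally uniformly. Together with \eqref{pieri} and Lemma \ref{lem-pieri}, this proves \eqref{dual-HJ}.
\end{proof}

Cauchy's estimates apply to second derivatives as well. The eigenvalue equation for $L_{\kappa k}$ therefore leads to the Hamilton--Jacobi equation
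\begin{equation}\label{HJ}
\|\nabla_x\Phi\|^2+2\ip{\nabla U}{\nabla_x\Phi}=\|\lambda\|^2-\|\rho\|^2\qquad(x\in C).
\end{equation}

\section{Application to Heckman--Opdam processes with drift}

We fix $\lambda\in C$ and put $Z(y):=\nabla_\lambda\Phi(y,\lambda)$ and $\Sigma(y):=\nabla_\lambda^2\Phi(y,\lambda)$. Recall that the $m_{\varpi_j}$ generate $\C[P]^W$. The map $m:=(m_{\varpi_1},\dots,m_{\varpi_N})$ is proper and injective on $\overline C$, and its Jacobi matrix is invertible on $C$. By \eqref{dual-HJ}, $m$ is a smooth function of $Z$. Hence $Z$ has the same three properties.

\begin{lemma}\label{lem-flow}
For $x\in\overline C$ and $t>0$, there is a unique $y_t\in C$ with $Z(y_t)=Z(x)+t\lambda$. It is the unique solution of \eqref{yt} in $\overline C$.
\end{lemma}

\begin{proof}
In view of \eqref{dual-HJ}, only the existence has to be shown. Let first $x\in C$, and consider the solution of $\dot y=\nabla U(y)+\nabla_x\Phi(y,\lambda)$ with $y_0=x$. Differentiating \eqref{HJ} in $\lambda$, we get $\frac d{ds}Z(y_s)=\lambda$. As $Z$ is proper, $y_s$ remains bounded for $s\le t$, uniformly for $x$ in a bounded set. Therefore
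$$\frac d{ds}U(y_s)\ge\frac12\|\nabla U(y_s)\|^2-c_1$$
with some $c_1>0$. Let $d(y):=\min_{\alpha\in R_+}\ip\alpha y$ and $\gamma:=\sum_{\alpha\in R_+}k_\alpha$. Then $U\ge\gamma\ln d$, and pairing with $\rho$ shows that $\|\nabla U\|\ge c_2/d\ge c_2e^{-U/\gamma}$ with some $c_2>0$. So $u:=e^{2U(y_s)/\gamma}$ satisfies $\gamma\dot u\ge c_2^2-2c_1u$. It follows that the solution stays in $C$ up to time $t$, and that $y_t$ lies in a fixed compact subset of $C$ for all $x$ in our bounded set. The case $x\in\partial C$ now follows by approximation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-X}]
Let $(X_s)$ be the process with generator $L_k/2$, and let $\Lambda\in\R^N$. Then $e^{-s(\|\Lambda\|^2-\|\rho\|^2)/2}F^k_\Lambda(X_s)$ is a local martingale. It is a martingale, because $F^k_\Lambda$ grows at most exponentially \cite{O1}, while $(1+\|X_s\|^2)^{1/2}$ has bounded drift and diffusion coefficients. The Doob transforms are the changes of measure by these martingales. Writing $F$ for $F^{\kappa k}$, we thus have for $\xi\in\R^N$ that
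\begin{equation}\label{martingale}
\mathbb E\,\frac{F_{\kappa\lambda+\xi}(X^\kappa)}{F_{\kappa\lambda}(X^\kappa)}=e^{t\ip\lambda\xi+t\|\xi\|^2/(2\kappa)}\,\frac{F_{\kappa\lambda+\xi}(x)}{F_{\kappa\lambda}(x)}.
\end{equation}
We divide \eqref{pieri} by $F_{\kappa\lambda}$ and use \eqref{martingale}, \eqref{ratio}, and Lemmas \ref{lem-pieri} and \ref{lem-flow}. This gives
$$\mathbb Ef(X^\kappa)\to\E_f(\lambda,Z(x)+t\lambda)=f(y_t)\qquad(f\in\C[P]^W).$$
The choice $f=\|m-m(y_t)\|^2$ shows that $X^\kappa\to y_t$ in probability. As all limits used here are locally uniform in $\lambda$, the same holds for drifts $\kappa\lambda_\kappa$ with $\lambda_\kappa\to\lambda$.

For the central limit theorem, we fix $\xi\in\R^N$ and put
$$Z^\kappa:=\sqrt\kappa\,\bigl(Z(X^\kappa)-Z(y_t)\bigr),\qquad
\Xi:=e^{-\sqrt\kappa\ip\xi{Z(y_t)}}\,\frac{F_{\kappa\lambda+\sqrt\kappa\xi}(X^\kappa)}{F_{\kappa\lambda}(X^\kappa)}.$$
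By \eqref{martingale}, \eqref{F-limit}, and Taylor's formula, $\mathbb E\,\Xi\to\exp\bigl(\frac12\ip\xi{(tI+\Sigma(x))\xi}\bigr)$. In the same way, uniformly on the event $\mathcal B:=\{\|X^\kappa-y_t\|\le1\}$,
$$\Xi=\exp\Bigl(\ip\xi{Z^\kappa}+\tfrac12\ip\xi{\Sigma(X^\kappa)\xi}+o(1)\Bigr).$$
Under the density $\Xi/\mathbb E\,\Xi$, the variable $X^\kappa$ has the law belonging to the drift $\kappa(\lambda+\xi/\sqrt\kappa)$, and so it still tends to $y_t$ in probability. Consequently,
$$\mathbb E\bigl(e^{\ip\xi{Z^\kappa}}1_{\mathcal B}\bigr)\to\exp\Bigl(\tfrac12\ip\xi{(tI+\Sigma(x)-\Sigma(y_t))\xi}\Bigr).$$
As $\mathbb P(\mathcal B)\to1$, the continuity theorem for moment generating functions shows that $Z^\kappa$ has the stated normal limit. Since $Z$ is a local diffeomorphism at $y_t\in C$ with Jacobi matrix $K$, the delta method completes the proof.
\end{proof}

\section{Freezing limits for Heckman--Opdam polynomials}

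For dominant $\Lambda\in P$, the functions $R^k_\Lambda(q):=F^k_{\Lambda+\rho}(iq)$ are the Heckman--Opdam polynomials, normalized to be $1$ at the origin. They are orthogonal on $A$ for the weight $w_k(q):=\prod_{\alpha\in R_+}(2\sin(\ip\alpha q/2))^{2k_\alpha}$. By the norm and evaluation formulas \cite{HS,O2},
\begin{equation}\label{norm}
\|R^k_\Lambda\|^{-2}=\mathrm{const}(k)\prod_{\alpha\in R_+}\frac{\nu_\alpha\,\Gamma(\nu_\alpha+k_\alpha)}{\Gamma(\nu_\alpha-k_\alpha+1)}\qquad\text{with}\quad\nu=\Lambda+\rho .
\end{equation}
Let $p^k_\Lambda:=R^k_\Lambda/\|R^k_\Lambda\|$. For $\lambda\in\rho+C$ and $\theta\in T$, let $q(\lambda,\theta)\in A$ be the position given by Theorem \ref{thm-trig}, and let $d\theta$ be the normalized Haar measure on $T$.

\begin{theorem}
Let $\lambda\in\rho+C$, and let $\Lambda_\kappa\in P$ be dominant with $\Lambda_\kappa/\kappa\to\lambda-\rho$. Then for all $\mu\in P$ and all continuous functions $g$ on $\overline A$,
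$$\lim_{\kappa\to\infty}\int_Ag\;p^{\kappa k}_{\Lambda_\kappa}\,\overline{p^{\kappa k}_{\Lambda_\kappa+\mu}}\;w_{\kappa k}\,dq=\int_Tg(q(\lambda,\theta))\,e^{-i\ip\mu\theta}\,d\theta .$$
In particular, the probability measures $|p^{\kappa k}_{\Lambda_\kappa}|^2w_{\kappa k}\,dq$ tend weakly to the image of $d\theta$ under $q(\lambda,\cdot)$.
\end{theorem}

\begin{proof}
All integrals are bounded by $\|g\|_\infty$. By the Stone--Weierstrass theorem we may thus assume that $g(q)=f(iq)$ with $f\in\C[P]^W$. For large $\kappa$, all shifts of $\Lambda_\kappa$ which occur in \eqref{pieri} are dominant. By orthogonality, the integral on the left is then
$$c_{f,\mu}(\Lambda_\kappa+\kappa\rho,\kappa k)\cdot\|R^{\kappa k}_{\Lambda_\kappa+\mu}\|\big/\|R^{\kappa k}_{\Lambda_\kappa}\|.$$
By Lemma \ref{lem-pieri} and \eqref{norm}, this tends to $c_{f,\mu}(\lambda)\,e^{\ip\mu{\sigma(\lambda)}}$. By \eqref{dual-trig}, this is the Fourier coefficient on the right.
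\end{proof}

For $N=1$ and $R=\{\pm2\}$ we have $\cos q(\lambda,\theta)=\sqrt{1-k^2/\lambda^2}\,\cos\theta$, and the last statement is the classical arcsine law for Gegenbauer polynomials with growing parameter.

\end{document}
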